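# A Short Proof of the Variance Bounds for Recursive Least Squares with Variable-Rate Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruce, Goel, and Bernstein bounded the limiting variance of recursive least squares with variable-rate forgetting (VRF) under persistent excitation. A short proof of their theorem is given, with the same constants. Each eigenvalue of the variance is expressed as the variance of a scalar sum of uncorrelated terms and is estimated directly. The resulting bounds hold at every step after the first persistency window and do not require Gaussian noise. For nondegenerate Gaussian noise, their sufficient condition for consistency is also shown to be necessary. An example involving sparse forgetting illustrates this criterion.

## 1 Introduction

Recursive least squares (RLS) tracks changing parameters by discounting old data [1]. The discount may be constant, or it may be adjusted at each step, as in [2,3]. Bruce, Goel, and Bernstein [4] treat an arbitrary sequence of forgetting factors under the name variable-rate forgetting (VRF). Their main result, Theorem 3 of [4], bounds the limiting variance of the estimate from both sides. It yields one sufficient condition and one necessary condition for consistency.

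Related analyses concern noise-free data or bounded disturbances. In particular, [5] proves exponential convergence for a constant forgetting factor, and [6] finds the rate at which regularization bias decays without forgetting. Finally, [7] gives stability and ultimate-boundedness results for a class of algorithms that contains VRF. The only earlier proof of the variance bounds known to the author is the one in [4].

That proof propagates Gaussian distributions by induction, solves a matrix variance recursion, and splits the solution into two matrix products. It then bounds the limiting eigenvalues of the two products and recombines them. These steps use eigenvalue inequalities of Weyl and Ostrowski type, a limit lemma [4, Lemmas A.3–A.5], and a further fact from a matrix handbook. The present paper instead tests the normal equation against a single vector. This makes each eigenvalue the variance of a scalar sum, so the Gaussian induction, the variance recursion, the matrix splitting, and the eigenvalue lemmas are not needed.

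Two ingredients are retained from [4], and both are proved below. One is multiplication of the error by the information matrix. The other is the grouping of data into persistency windows [4, Lemma 2], in terms of which the theorem is stated. The normal equation and the use of a test vector are classical.

The first contribution is the proof of Theorem 3, which contains Theorem 3 of [4] and depends only on the identity in Lemma 1. The same identity gives the other two theorems of [4], which keep their numbers here. The second contribution is Corollary 1, which closes the gap between the two consistency conditions of [4]. Its criterion is the regression analogue of the condition of Jamison, Orey, and Pruitt [8] for weighted averages, namely, that the newest weight be negligible compared with the total weight.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $A\le B$ means that $B-A$ is positive semidefinite. Empty sums are zero, and $\xi(k,N)\triangleq\lfloor k/(N+1)\rfloor$. Results of [4] are numbered as in its arXiv version.

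## 2 Problem Formulation

Let $\theta_0\in\mathbb R^n$, and let $P_0\in\mathbb R^{n\times n}$ be positive definite. For all $k\ge0$, let $\phi_k\in\mathbb R^{p\times n}$, $y_k\in\mathbb R^p$, and $\beta_k>0$. With $L_k\triangleq\beta_kP_k$, VRF is the recursion

$$P_{k+1}=L_k-L_k\phi_k^{\rm T}(I_p+\phi_kL_k\phi_k^{\rm T})^{-1}\phi_kL_k,\tag{1}$$

$$\theta_{k+1}=\theta_k+P_{k+1}\phi_k^{\rm T}(y_k-\phi_k\theta_k).\tag{2}$$

Define $\rho_{-1}\triangleq1$, $\rho_k\triangleq\beta_0\cdots\beta_k$, $c\triangleq\|P_0^{-1}\|$, and the positive-definite matrix

$$G_k\triangleq P_0^{-1}+\sum_{i=0}^{k-1}\rho_i\phi_i^{\rm T}\phi_i.$$

The problem is to bound $\theta_k-\theta$ when $y_k$ is an exact or noisy measurement of $\phi_k\theta$.

## 3 The Normal Equation for VRF

**Theorem 1** ([4]). *For all $k\ge0$, $\theta_{k+1}$ is the unique minimizer of*

$$J_k(x)\triangleq\sum_{i=0}^k\frac{\rho_i}{\rho_k}\|y_i-\phi_ix\|^2+\frac1{\rho_k}(x-\theta_0)^{\rm T}P_0^{-1}(x-\theta_0).$$

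This theorem and the next two rest on the following identity.

**Lemma 1.** *For all $k\ge0$, $G_k=\rho_{k-1}P_k^{-1}$ and, for all $x\in\mathbb R^n$,*

$$G_k(\theta_k-x)=P_0^{-1}(\theta_0-x)+\sum_{i=0}^{k-1}\rho_i\phi_i^{\rm T}(y_i-\phi_ix).\tag{3}$$

**Proof.** If $P_k$ is positive definite, then multiplying out (1) gives $P_{k+1}(L_k^{-1}+\phi_k^{\rm T}\phi_k)=I_n$. Hence every $P_k$ is positive definite, and $\rho_kP_{k+1}^{-1}=\rho_{k-1}P_k^{-1}+\rho_k\phi_k^{\rm T}\phi_k$, which proves the first claim. Subtracting $x$ from (2) and multiplying by $G_{k+1}=G_k+\rho_k\phi_k^{\rm T}\phi_k$ gives

$$G_{k+1}(\theta_{k+1}-x)=G_k(\theta_k-x)+\rho_k\phi_k^{\rm T}(y_k-\phi_kx),$$

which telescopes to (3). $\square$

**Proof of Theorem 1.** By (3), $\nabla J_k(x)=2\rho_k^{-1}G_{k+1}(x-\theta_{k+1})$, and $G_{k+1}$ is positive definite. $\square$

## 4 Convergence of VRF

**Definition 1.** The sequence $(\phi_k)_{k\ge0}$ is *persistent*, with *window* $N\ge1$ and *lower bound* $\alpha>0$, if $\sum_{i=k}^{k+N}\phi_i^{\rm T}\phi_i\ge\alpha I_n$ for all $k\ge0$. Its *upper bound* is $\beta\triangleq\sup_{k\ge0}\|\sum_{i=k}^{k+N}\phi_i^{\rm T}\phi_i\|$, which may be infinite.

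**Theorem 2** ([4]). *Let $(\phi_k)_{k\ge0}$ be persistent, let $\theta\in\mathbb R^n$, and, for all $k\ge0$, let $\beta_k\ge1$ and $y_k=\phi_k\theta$. Then $\theta_k\to\theta$.*

**Proof.** Since $\rho_i\ge1$ and $\{0,\dots,k-1\}$ contains $\xi(k,N)$ disjoint windows, $G_k\ge\alpha\xi(k,N)I_n$. By (3), $\theta_k-\theta=G_k^{-1}P_0^{-1}(\theta_0-\theta)\to0$. $\square$

## 5 Consistency of VRF

From now on, $\phi_k$ and $\beta_k$ are deterministic, as in the variance analysis of [4]. For all $j\ge0$, define

$$s_{{\rm l},j}\triangleq\sum_{h=0}^{j-1}\rho_{h(N+1)},\qquad s_{{\rm u},j}\triangleq\sum_{h=0}^{j}\rho_{h(N+1)+N},$$

$$q_{{\rm l},j}\triangleq\sum_{h=0}^{j-1}\rho^2_{h(N+1)},\qquad q_{{\rm u},j}\triangleq\sum_{h=0}^{j}\rho^2_{h(N+1)+N}.$$

**Theorem 3.** *Let $(\phi_k)_{k\ge0}$ be persistent with window $N$, lower bound $\alpha$, and upper bound $\beta<\infty$. Let $\theta\in\mathbb R^n$, and let $\theta_0,\nu_0,\nu_1,\dots$ be pairwise uncorrelated, where $\theta_0$ has mean $\theta$ and variance $P_0$, and each $\nu_k$ has mean zero and variance $V$. For all $k\ge0$, let $\beta_k\ge1$ and $y_k=\phi_k\theta+\nu_k$.*

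*Then $\theta_k$ has mean $\theta$, and it is Gaussian if $\theta_0,\nu_0,\nu_1,\dots$ are jointly Gaussian. For all $k\ge N+1$, with $j=\xi(k,N)$, every eigenvalue $\lambda$ of ${\rm var}(\theta_k)$ satisfies*

$$\frac{\alpha\lambda_{\min}(V)\,q_{{\rm l},j}}{(c+\beta s_{{\rm u},j})^2}\le\lambda\le\frac{c+\beta\lambda_{\max}(V)\,q_{{\rm u},j}}{(\alpha s_{{\rm l},j})^2}.\tag{4}$$

*Consequently, with the convention $0\cdot\infty=0$,*

$$\begin{aligned}\frac{\alpha\lambda_{\min}(V)}{\beta^2}\liminf_{k\to\infty}\frac{q_{{\rm l},\xi(k,N)}}{s^2_{{\rm u},\xi(k,N)}}&\le\liminf_{k\to\infty}\lambda_{\min}({\rm var}(\theta_k))\\&\le\limsup_{k\to\infty}\lambda_{\max}({\rm var}(\theta_k))\le\frac{\beta\lambda_{\max}(V)}{\alpha^2}\limsup_{k\to\infty}\frac{q_{{\rm u},\xi(k,N)}}{s^2_{{\rm l},\xi(k,N)}}.\end{aligned}\tag{5}$$

**Proof.** Setting $x=\theta$ in (3) gives

$$G_k(\theta_k-\theta)=P_0^{-1}(\theta_0-\theta)+\sum_{i=0}^{k-1}\rho_i\phi_i^{\rm T}\nu_i.\tag{6}$$

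Thus $\theta_k-\theta$ is linear in $\theta_0-\theta,\nu_0,\dots,\nu_{k-1}$, which proves the claims about its mean and distribution.

Partition the nonnegative integers into consecutive windows of $N+1$ steps. The set $\{0,\dots,k-1\}$ contains the first $j$ windows and is contained in the first $j+1$. On each window, the nondecreasing weight $\rho_i$ lies between its first and last values. Hence

$$\alpha s_{{\rm l},j}I_n\le G_k\le(c+\beta s_{{\rm u},j})I_n,\qquad\alpha q_{{\rm l},j}I_n\le\sum_{i=0}^{k-1}\rho_i^2\phi_i^{\rm T}\phi_i\le\beta q_{{\rm u},j}I_n.\tag{7}$$

Choose $u$ such that $G_ku$ is a unit eigenvector of ${\rm var}(\theta_k)$ for $\lambda$. Multiply (6) by $u^{\rm T}$ and take variances. The terms on the right are uncorrelated, so

$$\lambda=u^{\rm T}P_0^{-1}u+\sum_{i=0}^{k-1}\rho_i^2(\phi_iu)^{\rm T}V(\phi_iu).$$

By (7) and $\|G_ku\|=1$,

$$\alpha\lambda_{\min}(V)q_{{\rm l},j}\le\frac{\lambda}{\|u\|^2}\le c+\beta\lambda_{\max}(V)q_{{\rm u},j},\qquad\alpha s_{{\rm l},j}\le\frac1{\|u\|}\le c+\beta s_{{\rm u},j}.$$

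Dividing $\lambda/\|u\|^2$ by $(1/\|u\|)^2$ yields (4).

Finally, $s_{{\rm u},j}\ge s_{{\rm l},j}\ge j\to\infty$. The constant $c$ enters (4) only through the factor $(1+c/(\beta s_{{\rm u},j}))^{-2}\to1$ on the left and the term $c/(\alpha s_{{\rm l},j})^2\to0$ on the right. This proves (5). $\square$

**Remark 1.** Joint Gaussianity is implicit in [4]. It is not needed for (4) or (5), but Gaussian marginals alone do not make $\theta_k$ Gaussian. For example, let $n=p=1$, $\phi_k=\beta_k=P_0=V=1$, and $\theta_0-\theta=\pm\nu_0$ with an independent fair sign. Then $\theta_1=\theta$ with probability $1/2$.

**Remark 2.** In the arXiv version of [4], the proof of the upper bound divides by $\lambda_{\max}(G_{k+1})^2$ where $\lambda_{\min}(G_{k+1})^2$ is needed. For $\phi_k={\rm diag}(1,2)$, $V=I_2$, and $\beta_k=3$, that step reads $1/2\le1/8$. The slip is repairable and does not affect the statement (5).

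The rest of this section applies Theorem 3. The sequence $(\theta_k)_{k\ge0}$ is *consistent* if $\theta_k\to\theta$ in probability. Define the *memory length*

$$m_k\triangleq\frac1{\rho_{k-1}}\sum_{i=0}^{k-1}\rho_i,\qquad\text{so that}\qquad m_0=0,\quad m_{k+1}=1+\frac{m_k}{\beta_k}.\tag{8}$$

Its reciprocal is the familiar scalar gain sequence of recursive identification [1].

**Corollary 1.** *In the jointly Gaussian case of Theorem 3, consider the statements*

*i) $q_{{\rm u},j}/s_{{\rm l},j}^2\to0$;*

*ii) $(\theta_k)_{k\ge0}$ is consistent;*

*iii) $m_k\to\infty$.*

*Then iii) $\Rightarrow$ i) $\Rightarrow$ ii). If $V$ is positive definite, then all three are equivalent.*

**Proof.** To prove *iii)* $\Rightarrow$ *i)*, let $j\ge1$, $t=j(N+1)+N$, and $\varepsilon_j\triangleq\rho_t/s_{{\rm u},j}$. Since $(\rho_i)_{i\ge0}$ is nondecreasing,

$$\varepsilon_j\le\frac{N+1}{m_{t+1}},\qquad q_{{\rm u},j}\le\varepsilon_js_{{\rm u},j}^2,\qquad s_{{\rm u},j}\le s_{{\rm l},j}+2\rho_t.\tag{9}$$

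The last inequality uses $\rho_{h(N+1)+N}\le\rho_{(h+1)(N+1)}$ for $h\le j-2$. Thus $\varepsilon_j\to0$, and $q_{{\rm u},j}/s_{{\rm l},j}^2\le\varepsilon_j/(1-2\varepsilon_j)^2$ for all large $j$.

The implication *i)* $\Rightarrow$ *ii)* follows from (5) and Chebyshev's inequality.

To prove *ii)* $\Rightarrow$ *iii)*, let $V$ be positive definite. Each component of $\theta_k-\theta$ is a centered Gaussian variable that tends to zero in probability, so ${\rm var}(\theta_k)\to0$. By (6), the coefficient of $\nu_k$ in $\theta_{k+1}$ is $K_k\triangleq P_{k+1}\phi_k^{\rm T}$. Hence ${\rm var}(\theta_{k+1})\ge K_kVK_k^{\rm T}$, and so $K_k\to0$.

For each $k$, persistency provides $i\in\{k,\dots,k+N\}$ with $\|\phi_i\|^2\ge\alpha/(N+1)$. Since every regressor has squared norm at most $\beta$, Lemma 1 gives $\|P_{i+1}^{-1}\|\le c+\beta m_{i+1}$. Also, (8) gives $m_{i+1}\le m_k+N+1$. Therefore,

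$$\sqrt{\frac{\alpha}{N+1}}\le\|P_{i+1}^{-1}K_i\|\le\big(c+\beta(m_k+N+1)\big)\|K_i\|.$$

Since $K_i\to0$ as $k\to\infty$, it follows that $m_k\to\infty$. $\square$

Statement *i)* is the sufficient condition of [4, Corollary 3]. It implies the necessary condition given there, $\liminf_{j\to\infty}q_{{\rm l},j}/s_{{\rm u},j}^2=0$, because $q_{{\rm l},j}\le q_{{\rm u},j}$ and $s_{{\rm l},j}\le s_{{\rm u},j}$. Some assumption on $V$ is required for necessity, since (4) shows that VRF is always consistent when $V=0$.

**Corollary 2.** *In the jointly Gaussian case of Theorem 3, if $\beta_k\to1$, then $(\theta_k)_{k\ge0}$ is consistent. If $\liminf_{k\to\infty}\beta_k>1$ and $V$ is positive definite, then it is not consistent.*

**Proof.** For all $k\ge r\ge1$, $m_k\ge r/(\beta_{k-r}\cdots\beta_{k-1})$. If $\beta_k\to1$, then $\liminf_{k\to\infty}m_k\ge r$ for every $r$. If instead $\beta_k\ge\gamma>1$ for all large $k$, then eventually $m_{k+1}\le1+m_k/\gamma$, so $m_k$ is bounded. Both claims now follow from Corollary 1. $\square$

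Corollary 2 covers all three cases of [4, Corollary 4], namely, a convergent product $\prod_k\beta_k$, the choice $\beta_k=1+1/k$, and constant $\beta_k$.

## 6 Example: Sparse Forgetting

Consider the jointly Gaussian case of Theorem 3 with $V$ positive definite, and let $\beta_k=1$ except at the steps $k=2,4,8,\dots$.

First, let $\beta_k=2$ at these steps. Then $i/2<\rho_i\le i$ for all $i\ge1$, so $m_k\ge k/4$ for all $k\ge2$. Hence VRF is consistent, although $\beta_k$ does not converge to $1$.

Next, let $\beta_k=k$ at these steps. Since $m_k\le k$, (8) gives $m_{k+1}\le2$ at each of them, and so VRF is not consistent. Between these steps, however, $m_k$ increases by one per step, and it is therefore unbounded along the multiples of $N+1$. By (9),

$$\liminf_{j\to\infty}\frac{q_{{\rm l},j}}{s_{{\rm u},j}^2}\le\liminf_{j\to\infty}\frac{N+1}{m_{(j+1)(N+1)}}=0.$$

Thus the necessary condition of [4] is not sufficient. $\diamond$
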